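# A depth-saturation theorem for deep spline networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a neural network with regularized activation functions gains from each additional layer. The networks have arbitrary width, $\ell_1$-normalized weights, and activations of bounded total variation of order $n\ge3$. We prove that, on data of intrinsic dimension $d$, their metric entropy at depth $L$ is $\varepsilon^{-\beta_L(d)}$ up to logarithmic factors, where
$$\beta_L(d)=\frac{2d}{2n-1+d-\beta_{L-1}(d-1)},\qquad \beta_0(d)=\beta_L(0)=0 .$$
Each layer thus consumes one dimension: the exponent increases strictly until the depth equals the dimension of the data, and is constant afterwards. The same law governs ELU and squared-ReLU networks with bounded weights. It yields the minimax rate of regression and the cost of fitting random labels at every depth. We also solve the problem for a quadratic Sobolev penalty on the activations. There, depth never changes the exponent if $d<2n$, and increases it at every layer if $d\ge2n$.

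## 1. Introduction

In nonparametric regression, one observes noisy values of an unknown function at $M$ points of a domain $X$. One then looks for a good fit in a set $\mathcal B$, typically the unit ball of a regularizer. The size of this set is measured by its metric entropy $H(\varepsilon,\mathcal B,X)$: the logarithm of the number of functions needed to approximate every member of $\mathcal B$ within $\varepsilon$, uniformly on $X$.

When the entropy grows like $\varepsilon^{-\alpha}$, the exponent $\alpha$ controls both what the model can fit and how much data it needs. To understand what depth contributes to a regularized network, we therefore ask how $\alpha$ depends on the number of layers. We first recall what is known.

### 1.1 Kernel methods and shallow networks

The unit ball of a Sobolev space of order $s>d/2$ has exponent $d/s$ (Birman and Solomjak, 1967). For networks with one hidden layer, activation $t_+^k=\max(t,0)^k$, and $\ell_1$-bounded output weights, Siegel and Xu (2024) found the exponent $2d/(d+2k+1)$ in $L_2$.

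Uniform approximation by such networks was studied with discrepancy methods (Matoušek, 1996; Bach, 2017; Siegel, 2023). Their native spaces are described by the Radon transform (Ongie et al., 2020; Parhi and Nowak, 2021; Mao et al., 2024). These arguments use the fact that the neurons form a finite-dimensional family, which fails from the second hidden layer on.

### 1.2 Deep spline networks

Unser (2019) proposed to learn the activations of a deep network under a total-variation penalty. He proved that the second-order penalty leads to linear splines and observed that $\mathrm{TV}^{(n)}(\sigma)=\|\mathrm D^n\sigma\|_{\mathcal M}$ leads to splines of higher degree. He also compared these penalties with quadratic Sobolev regularization on qualitative grounds. Aziznejad et al. (2020) replaced the seminorm by a norm, which controls the Lipschitz constant of the network. Chen et al. (2026) studied networks whose univariate functions lie in a reproducing-kernel Hilbert space.

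At unrestricted width, deep networks give rise to recursively defined function spaces (E and Wojtowytsch, 2020; Parhi and Nowak, 2022; Nakhleh and Nowak, 2026). The usual upper bounds on their size come from Rademacher complexity (Golowich et al., 2018; Barron and Klusowski, 2019). These correspond to the exponent $2$, whatever the depth. For separations between depths in norm-bounded ReLU networks, see Parkinson et al. (2024) and arXiv:2612.20642.

The closest work is that of Nakhleh and Nowak (2026). Their spaces include the activations $t_+^k$, for which they note a gap between their entropy upper bounds and the lower bounds inherited from shallow networks. They also show that depth adds no functions to univariate ReLU networks. We close the gap for every $k\ge2$, every depth, and every dimension.

### 1.3 Road map

Our starting point is that a knot of an activation produces a singularity along a hypersurface of the data domain. The preceding layers matter only through the shapes that they can give to this hypersurface. Counting these shapes is the original problem with one layer less and one dimension less.

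Section 2 defines the model and proves the main result (Theorem 3) from two lemmas. Section 3 draws its consequences. The lemmas are proved in the appendices, where the main difficulty is that successive knot hypersurfaces may be degenerate or nearly tangent.

## 2. From deep splines to their native spaces

### 2.1 Choice of regularization functional

Fix an integer $n\ge3$ and put $k=n-1$. For an activation $\sigma:[-1,1]\to\mathbb R$, we consider the two norms
$$\|\sigma\|=\|\mathrm D^n\sigma\|_{\mathcal M}+\max|\sigma|\quad\text{(TV case)},\qquad \|\sigma\|=\|\mathrm D^n\sigma\|_{L_2}+\max|\sigma|\quad\text{(Sobolev case)} .$$
Here, $\|\cdot\|_{\mathcal M}$ is the total variation of a measure on $(-1,1)$.

The inputs lie in $\Omega=[-1,1]^{N_0}$. We define
$$\mathcal B_0=\{x\mapsto u^Tx:\|u\|_1\le1\},\qquad \mathcal B_L=\overline{\mathrm{conv}}\{\sigma\circ g:\ \|\sigma\|\le1,\ g\in\mathcal B_{L-1}\},\tag{1}$$
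with the closure taken in $C(\Omega)$. In words, $\mathcal B_L$ is the closure of the networks with $L$ hidden layers of any widths and a linear output, in which all weight vectors have $\ell_1$-norm at most one and all activations have norm at most one. Every signal then stays in $[-1,1]$.

Two points differ from the cost of Unser (2019). We control the null space of $\mathrm D^n$. Moreover, since the width is free, we bound the largest activation norm in a layer rather than the sum. Both choices appear in the Lipschitz bound of Aziznejad et al. (2020, Theorem 1 with $p=\infty$).

The sets $\mathcal B_L$ are compact, convex, and symmetric. They increase with $L$ because the identity has norm one. The gauge of $\mathcal B_L$, written $\|\cdot\|_{(L)}$, is the norm of a Banach space $\mathcal V_L$, which we call the *native space*.

Every activation of norm at most one can be written as
$$\sigma(t)=\int_{[-2,2]}(t-b)_+^k\,\mathrm d\mu(b),\qquad |t|\le1,\tag{2}$$
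with $\mu$ bounded by a constant in $\mathcal M$ or in $L_2$, respectively. To see this, take $\mu=\mathrm D^n\sigma/k!$ on $(-1,1)$. The remainder is a bounded polynomial of degree at most $k$, which is produced by a bounded density on $[-2,-1]$.

Since $k\ge2$, formula (2) and the chain rule show that $\mathcal B_L$ is bounded in $C^{1,1}(\Omega)$. We extend each of its members to $\mathbb R^{N_0}$ with a uniformly bounded and uniformly Lipschitz gradient.

A *$d$-patch*, for $1\le d\le N_0$, is a subset of $\Omega$ that is the graph of a $C^2$ map over a closed cube in $d$ of the coordinates. Thus $\Omega$ is an $N_0$-patch, and every closed $C^2$ submanifold of dimension $d$ in $\Omega$ is a finite union of $d$-patches.

### 2.2 Supporting results

Starting from $\beta_0(d)=\beta_L(0)=\gamma_0(d)=0$, define for $L,d\ge1$
$$\beta_L(d)=\frac{2d}{2n-1+d-\beta_{L-1}(d-1)},\qquad \gamma_L(d)=\frac{2d}{2n+d-\max\{1,\gamma_{L-1}(d)\}}.\tag{3}$$
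We write $\alpha_L(d)$ for $\beta_L(d)$ in the TV case and for $\gamma_L(d)$ in the Sobolev case. By induction, these numbers lie in $[0,2)$ and are nondecreasing in $L$. They satisfy $d/\alpha_L(d)\ge2$ for $L,d\ge1$. We also have
$$d/\beta_L(d)\ge n,\qquad \beta_L(d)\le\beta_L(d-1)+1/n .\tag{4}$$
The second inequality is trivial at depth $0$. If it holds at depth $L-1$, then $d/\beta_L(d)=n+\frac12\big(d-1-\beta_{L-1}(d-1)\big)$ is nondecreasing in $d$ and equals $n$ at $d=1$. This gives both inequalities at depth $L$.

The first lemma limits what a deep network can do. It is proved in Appendix C.

**Lemma 1 (Covering bound).** *For every $d$-patch $X$ and every $L\ge0$, there is a constant $C$ such that*
$$H(\varepsilon,\mathcal B_L,X)\le C\varepsilon^{-\alpha_L(d)}\log^C(2/\varepsilon),\qquad 0<\varepsilon\le1 .$$

The second lemma provides a matching construction. It is proved in Appendix D.

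**Lemma 2 (Cost of a random pattern).** *Let $N_0=d$, $L\ge1$, and $\phi\in C_c^\infty(\mathbb R^d)$. There is a constant $C$ such that, for $0<h\le1$ and independent centered Gaussian variables $(T_j)_{j\in\mathbb Z^d}$ of variance at most one,*
$$\mathbb E\Big\|\sum_jT_j\,\phi(\cdot/h-j)\Big\|_{(L)}\le Ch^{-d/\alpha_L(d)}\log^C(2/h).$$

We call such a sum a *Gaussian pattern of step $h$*.

### 2.3 Entropy theorem for deep spline networks

**Theorem 3 (Entropy at every depth).** *Let $n\ge3$ and $L\ge1$, and let $X$ be a nonempty finite union of $d$-patches. There is a constant $C$ such that, for all small $\varepsilon>0$,*
$$\varepsilon^{-\alpha_L(d)}\log^{-C}(1/\varepsilon)\ \le\ H(\varepsilon,\mathcal B_L,X)\ \le\ \varepsilon^{-\alpha_L(d)}\log^{C}(1/\varepsilon).\tag{5}$$
*The same bounds hold for the entropy in $L_2$ of the surface measure of $X$. Moreover:*

1. *In the TV case, $\beta_1(d)<\dots<\beta_d(d)=\beta_{d+1}(d)=\cdots$. The restrictions of $\mathcal V_1,\dots,\mathcal V_d$ to $X$ are strictly nested.*
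2. *In the Sobolev case with $d<2n$, the exponent equals $2d/(2n-1+d)$ at every depth.*
3. *In the Sobolev case with $d\ge2n$, the exponents and the restricted native spaces increase strictly at every depth.*

**Proof.** The upper bounds follow from Lemma 1, applied to each patch.

For the lower bounds, we use networks that depend only on the $d$ base coordinates of one patch. Take $\phi$ supported in $(-\frac12,\frac12)^d$ with $\phi(0)=1$. Keep the $m\asymp h^{-d}$ translates that are supported in the base cube, and let $f_T$ be the pattern with coefficients $T\in\mathbb R^m$.

Let $T$ be standard Gaussian and put $K=Ch^{-d/\alpha_L(d)}\log^C(2/h)$. If $C$ is large, Lemma 2 and Markov's inequality show that the set
$$A=\Big\{T:\ \|f_T\|_{(L)}\le K,\ \ \max_j|T_j|\le C\sqrt{\log(2m)}\Big\}$$
has probability at least $1/2$. For a small absolute constant $c$, every Euclidean ball of radius $c\sqrt m$ has probability at most $4^{-m}$, as one sees by multiplying its volume by the maximum of the density. Hence $A$ contains $2^m$ points at mutual distance at least $c\sqrt m$.

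The corresponding functions $f_T/K$ lie in $\mathcal B_L$. Their mutual $L_2(X)$-distances are at least a constant times $1/K$. Choosing $h$ so that $1/K$ is a large constant multiple of $\varepsilon$ proves the lower bound in $L_2$, and hence in the uniform norm.

By (3), for $L\ge2$ we have $\beta_L(d)>\beta_{L-1}(d)$ if and only if $\beta_{L-1}(d-1)>\beta_{L-2}(d-1)$. The boundary values show that strict inequality holds exactly when $L\le d$.

Next, $\gamma_1(d)>1$ if and only if $d\ge2n$. In that case, the recursion is strictly increasing. Otherwise, it is stationary.

Finally, if two restricted native spaces were equal, their norms would be equivalent by the closed graph theorem. They would then have the same exponent. ∎

## 3. Interpretation and discussion

The exponent $\beta_L(d)$ is a continued fraction with $\min(L,d)$ terms. It stops when either the layers or the dimensions run out, and it does not involve the ambient dimension $N_0$. For quadratic splines ($n=3$), the first values are as follows.

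| | $L=1$ | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|---|
| $d=1$ | $1/3$ | $1/3$ | $1/3$ | $1/3$ |
| $d=2$ | $4/7$ | $3/5$ | $3/5$ | $3/5$ |
| $d=3$ | $3/4$ | $21/26$ | $30/37$ | $30/37$ |
| $d=4$ | $8/9$ | $32/33$ | $208/213$ | $296/303$ |

For $L,d\ge2$, the true exponent lies strictly between the shallow one and the Rademacher value $2$. It stays away from $2$ as the depth grows.

### 3.1 Link with existing architectures

The theorem also applies to ordinary networks with a fixed activation $\varrho$. Let $\mathcal N_L(R)$ consist of the $\varrho$-networks with $L$ hidden layers of arbitrary widths in which every unit, including the linear output, has weights and bias with $\|w\|_1+|b|\le R$.

**Corollary 4 (Fixed activations).** *Suppose that $\mathrm P\varrho$ is the Dirac distribution, for a differential operator $\mathrm P$ of order $n\ge3$ with real constant coefficients. For every sufficiently large fixed $R$, the class $\mathcal N_L(R)$ satisfies (5) with exponent $\beta_L(d)$.*

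**Proof.** The distribution $\mathrm D^n\varrho$ is locally a finite measure. Rescaling the layers one at a time gives $\mathcal N_L(R)\subset C\mathcal B_L$.

Conversely, let $\|\sigma\|\le1$. Extend $\sigma$ by (2), and multiply it by a smooth cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. Then $\sigma=\varrho*(\mathrm P\sigma)$, where $\mathrm P\sigma$ is a measure on $[-2,2]$ of mass at most some $C_0\ge1$. Discretizing this convolution in each layer shows that $\mathcal B_L$ lies in the closure of $\mathcal N_L(C_0+2)$. ∎

This covers all powers $t_+^k$ with $k\ge2$. It also covers the exponential linear unit (ELU), which equals $t$ for $t\ge0$ and $\mathrm e^t-1$ for $t<0$. For the ELU, $\mathrm P=\mathrm D^2-\mathrm D^3$, so the table above applies.

### 3.2 Regression and interpolation

**Corollary 5.** *Put $\alpha=\alpha_L(d)$. The following statements hold up to powers of $\log M$.*

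1. *Let $x_1,\dots,x_M$ be independent and uniform on $X$, and observe $f(x_m)$ with independent standard Gaussian noise. The minimax squared $L_2$-risk over $f\in\mathcal B_L$ is $M^{-2/(2+\alpha)}$.*
2. *Let $d=N_0$, and give independent standard Gaussian labels to the $M$ points of a regular grid in $\Omega$. The smallest $\|\cdot\|_{(L)}$-norm of an interpolant has expectation $M^{1/\alpha}$.*

**Proof.** Least squares over a uniform $\varepsilon$-net has risk $O\big(\varepsilon^2+H(\varepsilon,\mathcal B_L,X)/M\big)$. This gives the upper bound in the first statement. For the lower bound, apply Fano's inequality to the $2^m$ functions in the proof of Theorem 3. Their pairwise Kullback–Leibler divergences are $O(MK^{-2}\log m)$, so one may take $m$ to be a large constant times $M^{\alpha/(2+\alpha)}$. Both steps are standard (Yang and Barron, 1999).

The upper bound in the second statement is Lemma 2. If the expectation equals $K$, the label vectors attainable with norm $2K$ have probability at least $1/2$. As before, they include $2^M$ vectors at mutual uniform distance at least $c$. Lemma 1 then gives $M\le CK^\alpha\log^C(2+K)$ for large $M$. ∎

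### 3.3 Comparison with quadratic regularization

At depth one, the two penalties have the same exponent. It is also that of a kernel method of Sobolev order $n+(d-1)/2$. For $d<2n$, a quadratically regularized network keeps this exponent at every fixed depth.

By contrast, (3) and (4) give $\beta_L(d)>\gamma_L(d)$ whenever $L,d\ge2$. The constructions in Appendix D explain the difference. Total variation lets a neuron concentrate its budget on a single thin slab. The quadratic penalty favors oscillations spread over the whole domain, which offer no reduction in dimension.

## 4. Conclusion

We have found the entropy exponent of deep networks with activations of order $n\ge3$, under both total-variation and quadratic regularization. Under total variation, the number of layers that raise the exponent equals the intrinsic dimension of the data.

The result has limits. The constants and the logarithmic powers depend on the depth. Saturation concerns the exponent, and we do not know whether the spaces $\mathcal V_L$ themselves stabilize for $d\ge2$. The proof uses that activations have a Lipschitz derivative, so (3) is not asserted for $n=2$. Finally, Lemma 2 treats random patterns. We leave open whether every function of Hölder regularity above $d/\beta_L(d)$ belongs to $\mathcal V_L$.

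# Appendices

Appendix A lists the classical tools. Appendix B introduces a family of sets that is stable under cutting by a knot hypersurface. Appendices C and D prove Lemmas 1 and 2.

Throughout, $A\lesssim A'$ means $A\le CA'$. The constant may depend on $n$, $N_0$, $L$, the bump $\phi$, and the constant $R$ of Definition 6. The symbol $\lessapprox$ also allows a fixed power of $\log(2/\varepsilon)$, or of $\log(2/h)$ in Appendix D.

## A. Background on entropy and Gaussian width

Let $\mathcal F$ be a bounded subset of a Euclidean space of dimension $q$. Write $H_2(t)$ for its entropy and $\nu=\sup_{F\in\mathcal F}\|F\|$ for its radius. Its Gaussian width is
$$w(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}|\langle Z,F\rangle| ,$$
where $Z$ is a standard Gaussian vector. The width is subadditive, is unchanged by taking the closed symmetric convex hull, and is not increased by orthogonal projections. The inequalities of Sudakov and Dudley give, for every $t_0>0$,
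$$\nu+\sup_{t>0}t\sqrt{H_2(t)}\ \lesssim\ w(\mathcal F)\ \lesssim\ \nu+t_0\sqrt q+\log(2+\nu/t_0)\sup_{t_0\le t\le\nu}t\sqrt{H_2(t)} .\tag{6}$$
We also use that all moments of a norm of a Gaussian vector are comparable, with constants that depend only on their orders. See Ledoux and Talagrand (1991) for these facts.

A class of real functions *$t$-shatters* a set $Y$ if there are levels $(r_y)_{y\in Y}$ with the following property: for every choice of signs $(e_y)$, some member $f$ satisfies $e_y(f(y)-r_y)\ge t$ for all $y\in Y$. Let $\mathrm{fat}(t)$ be the largest size of such a set. For a class $\mathcal F$ bounded by $A$ on a finite set $I$,
$$H(t,\mathcal F,I)\lesssim\big(1+\mathrm{fat}(t/4)\big)\log^2\big(2+A|I|/t\big)\tag{7}$$
(Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).

## B. Geometry of knot sets

Level sets of networks need not be manifolds with controlled curvature. We replace them by the following objects, where $B$ is the Euclidean unit ball of $\mathbb R^{N_0}$.

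**Definition 6 (Sheet).** Let $0\le d\le N_0$, $S\ge1$, and $0<\delta\le1$. A set $E\subset\Omega$ is a *$(d,S,\delta)$-sheet with constant $R$* if every $x\in E$ has

- an *anchor* $a_x\in\mathbb R^{N_0}$ with $|a_x-x|\le R\delta$, and
- a compact convex symmetric set $K_x\subset RB$ of dimension at most $N_0-d$,

such that
$$|\langle u,a_y-a_x\rangle|\le R\big(|a_y-a_x|^2+\delta^2\big)\qquad(u\in K_x,\ y\in E),\tag{8}$$
$$\mathrm{vol}(K_x+\delta B)\ge\delta^d/(RS).\tag{9}$$

One may think of $\delta$ as a thickness, of $S$ as an area, and of $K_x$ as a set of normal vectors. A $d$-patch is a $(d,1,\delta)$-sheet for every $\delta$, with $R$ independent of $\delta$: take $a_x=x$ and let $K_x$ be the unit ball of the normal space.

Inequality (9) persists when $\delta$ is replaced by any $\rho\ge\delta$. Indeed, dilating $d$ directions orthogonal to $K_x$ by the factor $\rho/\delta$ maps $K_x+\delta B$ into $K_x+\rho B$.

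Fix an integer $r\ge2$, and call an $r$-element subset $Q\subset E$ a *cluster*. Given $g\in\mathcal B_L$, $b\in\mathbb R$, and $\theta>0$, we say that $Q$ is *$\theta$-cut by $(g,b)$* if
$$|g(a_x)-b|\le3\theta\ \text{ for all }x\in Q,\qquad g(a_x)-g(a_y)\ge\theta/4\ \text{ for some }x,y\in Q.\tag{10}$$

The next lemma is in the spirit of partitions with low crossing number (Chazelle and Welzl, 1989; Matoušek, 1996). Its volume argument adapts the parametrization of monotone maps of Minty (1962), a standard tool for measuring the singular sets of convex functions. Constants may depend on $r$.

**Lemma 7 (Rarely cut clusters).** *There is a constant $C_0$ with the following property. Let $E$ be a $(d,S,\delta)$-sheet, let $\delta\le\rho\le1$, and let $Y\subset E$ have $m\ge C_0S\rho^{-d}$ points. Then there is a probability distribution $\pi$ on the clusters in $Y$ such that:*

1. *every cluster in the support of $\pi$, together with its anchors, has diameter $\lesssim\rho$;*
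2. *$\pi(y\in Q)\le2r/m$ for every $y\in Y$;*
3. *$\pi\big(Q\text{ is }\theta\text{-cut by }(g,b)\big)\lesssim\rho^2/\theta$ for all $g\in\mathcal B_L$, $b\in\mathbb R$, and $\theta>0$.*

**Proof.** For $g\in\mathcal B_L$ and a nondecreasing $\psi:\mathbb R\to[-1,1]$, put
$$J_{g,\psi}(x,y)=\big(\psi(g(a_x))-\psi(g(a_y))\big)\big(g(a_x)-g(a_y)\big)\ge0 .$$
First, fix a finitely supported distribution of pairs $(g,\psi)$. Let $\bar J$ be the mean of $J_{g,\psi}$, and let $F(a)$ be the mean of $\psi(g(a))\nabla g(a)$. With $v=a_x-a_y$, the $C^{1,1}$ bound gives
$$\langle F(a_x)-F(a_y),v\rangle\ge\bar J(x,y)-C|v|^2 .$$
For a small constant $c>0$, consider the bodies
$$U_x=a_x+c\big(F(a_x)+K_x+\rho B\big),\qquad x\in Y .$$
They lie in a fixed ball and have volume $\gtrsim\rho^d/S$.

If $U_x$ meets $U_y$, then $v+c(F(a_x)-F(a_y))\in c(K_x+K_y+2\rho B)$. Taking the inner product with $v$ and using (8), we get
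$$|v|^2+c\bar J(x,y)\le cC|v|^2+2cR(|v|^2+\delta^2)+2c\rho|v| .$$
For $c$ small enough, this implies $|v|\lesssim\rho$ and $\bar J(x,y)\lesssim\rho^2$.

If $C_0$ is large, a comparison of volumes shows that among any $m/2$ or more of the bodies, some $r$ have a common point. We can therefore select greedily at least $m/(2r)$ disjoint clusters, each of which satisfies Property 1 and $\sum_{x,y\in Q}\bar J(x,y)\lesssim\rho^2$.

Now consider the following game. One player chooses a family of at least $m/(2r)$ disjoint clusters that satisfy Property 1, and the other chooses $(g,\psi)$. The first player pays the average of $\sum_{x,y\in Q}J_{g,\psi}(x,y)$ over the family.

The first player has finitely many strategies, and can answer every finite mixture of the second at a cost $\lesssim\rho^2$. By the minimax theorem, one random family has expected cost $\lesssim\rho^2$ against all $(g,\psi)$. Let $\pi$ be the law of a uniformly chosen member of that family. Properties 1 and 2 follow.

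For Property 3, let $\psi(t)$ be $(t-b)/(3\theta)$ clipped to $[-1,1]$. A $\theta$-cut cluster contains a pair with $J_{g,\psi}\ge\theta/48$. Markov's inequality concludes the proof. ∎

**Lemma 8 (Cutting lowers the dimension).** *In the setting of Lemma 7, let $d\ge1$ and $\theta\ge C_1\rho^2$, with $C_1$ large enough. For fixed $(g,b)$, let $E'$ be the union of the $\theta$-cut clusters in the support of $\pi$. Then $E'$ is a $(d-1,\max\{1,S\rho/\theta\},\rho)$-sheet with constant $R'\lesssim1$.*

**Proof.** In each such cluster, choose $x,y$ as in (10) and put
$$v=a_x-a_y,\qquad \lambda=\frac{g(a_x)-b}{g(a_x)-g(a_y)},\qquad z=a_x-\lambda v .$$
Then $|v|\lesssim\rho$ and $|\lambda|\le12$. Taylor's formula gives
$$|g(z)-b|\lesssim\rho^2,\qquad \langle\nabla g(z),v\rangle\ge\theta/4-C\rho^2\ge\theta/8 .\tag{11}$$
Give every point of the cluster the anchor $z$ and the body
$$K'=K_x+[-\nabla g(z),\nabla g(z)] .$$
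A point that lies in several clusters uses any one of them. The body $K'$ is bounded and has dimension at most $N_0-d+1$.

We check (8). Let $z'$ be another new anchor. Each of $z$ and $z'$ is an affine combination, with bounded coefficients, of two old anchors that lie within $O(\rho)$ of it. Applying the old inequality (8) to these four anchors gives
$$|\langle u,z'-z\rangle|\lesssim|z'-z|^2+\rho^2\qquad(u\in K_x).$$
The same bound holds for $u=\nabla g(z)$, by Taylor's formula and the first part of (11).

We check (9). By (8), the body $K_x+\rho B$ lies in the slab $|\langle\cdot,v\rangle|\le C\rho^2$. By the second part of (11), $K'+\rho B$ therefore contains $\gtrsim\theta/\rho^2$ disjoint translates of it. Hence
$$\mathrm{vol}(K'+\rho B)\gtrsim\frac{\theta}{\rho^2}\cdot\frac{\rho^d}{S}=\frac{\rho^{d-1}}{S\rho/\theta}.\qquad∎$$

## C. Proof of Lemma 1

In the TV case, we prove a stronger statement that is suited to induction. Lemma 1 is its special case $S=1$, $\delta=\varepsilon$.

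**Proposition 9.** *In the TV case, every $(d,S,\delta)$-sheet $E$ satisfies*
$$\varepsilon^2H(\varepsilon,\mathcal B_L,E)\lessapprox S\tau^{2-\beta_L(d)},\qquad \tau=\max\{\varepsilon,\delta^2\},\quad 0<\varepsilon\le1 .\tag{12}$$

**Proof.** We argue by induction on $L$, for all sheets and all $R$ at once. The case $L=0$ holds because $\mathcal B_0$ is bounded and finite-dimensional. Let $L\ge1$, and put
$$\beta=\beta_L(d),\qquad \beta''=\beta_{L-1}(d),\qquad W^2=S\tau^{2-\beta}\ge\varepsilon^2 .$$
If $d=0$, set $\rho=\tau^{1/2}$. If $d\ge1$, set $\rho=\tau^{\beta/d}$ and $\beta'=\beta_{L-1}(d-1)$. In the latter case, (3) gives
$$W^2=S\rho^{2k+1-\beta'} .\tag{13}$$
In both cases, $\delta\le\tau^{1/2}\le\rho\le1$ and $\rho^{-d}=\tau^{-\beta}$.

*Step (i): Reduction to a Gaussian width.*
The class $\mathcal B_L$ is uniformly Lipschitz, so it suffices to cover it on a $c\varepsilon$-net of $E$. By (7), and after a change of $\varepsilon$ by a constant factor, it is enough to show that an $\varepsilon$-shattered set $Y\subset E$ of size $m$ satisfies $m\varepsilon^2\lessapprox W^2$.

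Since $\mathcal B_L$ is convex and symmetric, the shattering levels can be taken to be zero. The Lipschitz bound then gives $m\lesssim\varepsilon^{-N_0}$. We may assume $m\ge C_0S\tau^{-\beta}$, since otherwise the claim holds.

Let $r$ exceed by one the dimension of the polynomials of degree at most $k^L$ on $\mathbb R^{N_0}$, and take $\pi$ from Lemma 7. We work in the Euclidean space of families $F=(F_Q)$, with $F_Q\in\mathbb R^Q$ and norm $\|F\|^2=\mathbb E_\pi|F_Q|^2$. Its dimension $q$ is at most $rm^r$.

We always use (6) with $t_0=\varepsilon/\sqrt q$. The additive term $t_0\sqrt q$ is then at most $W$. All precisions that occur below are at least a constant times a fixed power of $\varepsilon$, so their logarithms are absorbed by $\lessapprox$.

On each cluster, let $\Pi_\ell$ be the orthogonal projection of $\mathbb R^Q$ onto the restrictions of the polynomials of degree at most $k^\ell$. Define
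$$\Delta_\ell f=\big((I-\Pi_\ell)f|_Q\big)_Q,\qquad w_\ell=w(\Delta_\ell\mathcal B_\ell).$$
In particular, $w_0=0$.

Let $1_y$ be the indicator of $y\in Y$. Our choice of $r$ gives
$$\sum_{y}\|\Delta_L1_y\|^2=\mathbb E_\pi\operatorname{tr}(I-\Pi_L)\ge1,$$
while each term is at most $2r/m$ by Lemma 7. Hence $\sum_y\|\Delta_L1_y\|\gtrsim\sqrt m$. Choosing the signs in the shattering according to those of $\langle Z,\Delta_L1_y\rangle$, we obtain
$$w_L\ge\varepsilon\sum_y\mathbb E|\langle Z,\Delta_L1_y\rangle|\gtrsim\varepsilon\sqrt m .$$
It therefore remains to prove that
$$w_\ell\lessapprox w_{\ell-1}+W,\qquad 1\le\ell\le L.\tag{14}$$

*Step (ii): Removal of one layer.*
By (2) and the invariance of the width under convex hulls, we need only consider $\sigma\circ g$ with $g\in\mathcal B_{\ell-1}$ and $\sigma(t)=(t-b)_+^k$, $|b|\le2$.

On each cluster, put $p=\Pi_{\ell-1}g$. Since $\Pi_{\ell-1}$ preserves affine functions, we have $|g-p|\lesssim\rho^2$. Consequently, $\operatorname{osc}p:=\max p-\min p\lesssim\rho$. We split
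$$\Delta_\ell(\sigma\circ g)=(I-\Pi_\ell)\big[u\cdot\Delta_{\ell-1}g\big]+(I-\Pi_\ell)\sigma(p),\qquad u=\int_0^1\sigma'\big(p+t(g-p)\big)\,\mathrm dt,\tag{15}$$
where products are taken pointwise.

The derivatives $\sigma'$ are uniformly bounded and Lipschitz on the relevant interval, so their uniform entropy is $O(1/t)$. The induction hypothesis on $\Omega$ gives $H(t,\mathcal B_{\ell-1},\Omega)\lessapprox t^{-2}$. Thus the multipliers $u$ form a bounded class of uniform entropy $\lessapprox t^{-2}$.

By (6), the class $\Delta_{\ell-1}\mathcal B_{\ell-1}$ has radius $\lesssim w_{\ell-1}$ and entropy $\lesssim w_{\ell-1}^2/t^2$. For two of its members $D,D'$,
$$\|uD-u'D'\|\lesssim\|D-D'\|+w_{\ell-1}\|u-u'\|_\infty .$$
The products therefore have radius $\lesssim w_{\ell-1}$ and entropy $\lessapprox w_{\ell-1}^2/t^2$. By (6), the first term of (15) contributes $\lessapprox w_{\ell-1}+W$.

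*Step (iii): Decomposition of the knot term.*
If $p-b$ has constant sign on $Q$, then $(p-b)_+^k$ agrees there with a polynomial of degree at most $k^\ell$. The second term of (15) thus vanishes on $Q$ unless $p-b$ changes sign.

Put $\theta_0=C_1\max\{\tau^{1/2},\rho^2\}$ with $C_1$ large, and let $\theta$ run through $\theta_0,2\theta_0,4\theta_0,\dots$. Take a partition of unity $(\chi_\theta)$ on $[0,\infty)$ with Lipschitz constants $\lesssim1/\theta$. We require $\chi_{\theta_0}$ to be supported in $[0,2\theta_0]$ and every other $\chi_\theta$ in $[\theta/2,2\theta]$. For $p$ in the range of $\Pi_{\ell-1}$, define
$$\Lambda_{Q,\theta}(p)=\chi_\theta(\operatorname{osc}p)\,(I-\Pi_\ell)p_+^k .$$
This map vanishes unless $\|p\|_\infty\le2\theta$. It follows that
$$|\Lambda_{Q,\theta}|\lesssim\theta^k,\qquad \operatorname{Lip}(\Lambda_{Q,\theta})\lesssim\theta^{k-1}.\tag{16}$$

Let $\mathcal K_\theta$ be the class of families $\big(\Lambda_{Q,\theta}(\Pi_{\ell-1}g-b)\big)_Q$, as $g$ and $b$ vary. Apart from $\theta_0$, only the $O(\log(2/\varepsilon))$ values $\theta\lesssim\rho$ give a nonzero class. To prove (14), it suffices to show $w(\mathcal K_\theta)\lessapprox W$ for each $\theta$.

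*Step (iv): Small oscillations.*
Let $\theta=\theta_0$. By (16), a cover of $\mathcal K_\theta$ at precision $t\lesssim\theta^k$ is obtained from a cover of the functions $g-b$ on $E$ at precision $ct/\theta^{k-1}\lesssim\theta$. The induction hypothesis and (6) give
$$w(\mathcal K_{\theta_0})^2\lessapprox S\theta_0^{2k-\beta''}+W^2 .$$
Now $\tau^{(2k-\beta'')/2}\le\tau^{2-\beta}$, because $k\ge2$ and $\beta''\le\beta$. This settles the case $d=0$, in which $\theta_0=C_1\rho$ and no other class is nonzero if $C_1$ is large.

For $d\ge1$, (4) gives $2\beta''-\beta'\le3\le2k-1$. Hence $\rho^{2(2k-\beta'')}\le\rho^{2k+1-\beta'}$ as well. In view of (13), we get $w(\mathcal K_{\theta_0})\lessapprox W$.

*Step (v): Large oscillations.*
Let $d\ge1$ and $\theta_0<\theta\lesssim\rho$. On every cluster,
$$|g(a_x)-p(x)|\le C(\delta+\rho^2)\le\theta/8 .$$
Therefore, if $\Lambda_{Q,\theta}(p-b)\ne0$, then $Q$ is $\theta$-cut by $(g,b)$. By Lemma 7, each member of $\mathcal K_\theta$ is supported on a set of clusters of probability $\lesssim\rho^2/\theta$.

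View $\mathcal K_\theta$ as a class of real functions of the pairs $(Q,x)$ with $x\in Q$. Suppose that it $t$-shatters a set $I$ of such pairs. Choosing each sign so that it points away from zero, we find a *single* member that is nonzero on all of $I$. All clusters that occur in $I$ are then $\theta$-cut by the same pair $(g_0,b_0)$. By Lemma 8, they lie in a fixed sheet $E'$ of dimension $d-1$, area $\lesssim S\rho/\theta$, and thickness $\rho$.

The $2^{|I|}$ shattering members are $2t$-separated on $I$. By (16), the corresponding functions $g-b$ are $ct/\theta^{k-1}$-separated on $E'$. Since $t/\theta^{k-1}\lesssim\theta$ and $\rho^2\le\theta$, the induction hypothesis on $E'$ yields
$$|I|\lessapprox\frac{S\rho}{\theta}\,\theta^{2k-\beta'}\,t^{-2}.$$
By (7), the same bound holds for the uniform entropy of $\mathcal K_\theta$ at precision $t\lesssim\theta^k$.

Because of their small supports, two members at uniform distance $t$ are at Euclidean distance $\lesssim t\rho/\sqrt\theta$. The squared radius of the class is $\lesssim\rho^2\theta^{2k-1}\lesssim W^2$. Hence (6) gives
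$$w(\mathcal K_\theta)^2\lessapprox S\rho^3\theta^{2k-2-\beta'}+W^2 .$$
The exponent $2k-2-\beta'$ is positive and $\theta\lesssim\rho$. By (13), the right-hand side is $\lesssim W^2$. This proves (14) and the proposition. ∎

**Proof of Lemma 1 in the Sobolev case.** We use induction on $L$ for all patches, the case $L=0$ being as before. Regard $X$ as a $(d,1,\varepsilon)$-sheet with $a_x=x$. Put
$$\gamma'=\gamma_{L-1}(d),\qquad \rho=\varepsilon^{\gamma_L(d)/d},\qquad W^2=\varepsilon^{2-\gamma_L(d)}=\rho^{2k+2-\max\{1,\gamma'\}} .$$
Steps (i)–(iii) apply with $\gamma_L(d)$ in place of $\beta$ and with two changes. The activation $\sigma$ now ranges over the functions (2) with $\|\mu\|_{L_2}\le1$. Also, since the anchors coincide with the points, we take $\theta_0=C_1\rho^2$.

The class $\mathcal K_\theta$ then consists of the families
$$F_{\mu,g}(Q)=\int_{-2}^2\Lambda_{Q,\theta}(\Pi_{\ell-1}g-b)\,\mu(b)\,\mathrm db .$$
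For fixed $Q$ and $g$, the integrand vanishes outside an interval of length $2\theta$. For fixed $g$ and $b$, it vanishes outside a set of clusters of probability $\lesssim\rho^2/\theta$. The latter bound is trivial for $\theta=\theta_0$ and follows as in Step (v) otherwise. The Cauchy–Schwarz inequality in $b$ and (16) thus give
$$\|F_{\mu,g}\|\lesssim\rho\theta^k,\qquad \|F_{\mu,g}-F_{\mu,g'}\|\lesssim\rho\theta^{k-1}\sup_X|g-g'| .$$
For fixed $g$, the linear map $\mu\mapsto F_{\mu,g}$ has Hilbert–Schmidt norm $\lesssim\theta^{k+1/2}$. This bounds the Gaussian width of the image of the unit ball.

We cover the functions $g$ by the induction hypothesis. For each element of the net, we cover that image by the first inequality in (6). For $t_0\le t\lesssim\rho\theta^k$, this gives
$$t^2H_2(t)\lessapprox\rho^2\theta^{2k-\gamma'}+\theta^{2k+1}\lesssim W^2 .$$
By (6), $w(\mathcal K_\theta)\lessapprox W$, which proves (14). ∎

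## D. Proof of Lemma 2

Let $f$ be the pattern. We discard the translates that vanish on $\Omega$, which leaves $O(h^{-d})$ terms. We use repeatedly that the norm of an integral is at most the integral of the norms, since $\mathcal B_L$ is closed and convex.

*Step (i): One layer.*
This is the Radon-transform argument for shallow networks (Mao et al., 2024). Fourier inversion in polar coordinates gives
$$f(x)=\int_{\mathbb S^{d-1}}\psi_v(v^Tx)\,\mathrm dv,\qquad \widehat\psi_v(\xi)=c_d|\xi|^{d-1}\widehat f(\xi v).$$
With $s=n+(d-1)/2$, Plancherel's identity yields $\int\|\psi_v\|_{H^n}^2\,\mathrm dv\lesssim\|f\|_{H^s}^2$. The $H^n$-norm controls both activation norms, so $\|f\|_{(1)}\lesssim\|f\|_{H^s}$. By independence, $\mathbb E\|f\|_{H^s}^2\lesssim h^{-2s}$.

This proves the lemma whenever $\alpha_L(d)=\alpha_1(d)$, and also for $h$ bounded away from zero. We treat the remaining cases by induction on $L$, for small $h$.

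*Step (ii): Tiles.*
Put $s'=(d-1)/\beta_{L-1}(d-1)$ in the TV case and $s'=d/\gamma_{L-1}(d)$ in the Sobolev case. Choose an integer $N\asymp h^{1/s'-1}$, so that
$$(Nh)^{-s'}\asymp h^{-1}.\tag{17}$$
Write $y=x/h$, and divide the indices $j\in\mathbb Z^d$ into cubic tiles of side $N$.

Let $P=5d+6$. At the price of a factor $P^d$, we may keep only the tiles
$$N(Pq+e)+\{0,\dots,N-1\}^d,\qquad q\in\mathbb Z^d,$$
for one fixed $e\in\{0,\dots,P-1\}^d$. Let $f_q$ be the part of $f$ that comes from tile $q$.

Choose smooth functions $0\le\chi_i\le1$ that equal one on $[e_i-1,e_i+2]$ and vanish outside $[e_i-2,e_i+3]$. Put $\chi_q(y)=\prod_i\chi_i(y_i/N-Pq_i)$. For small $h$, we have $f=\sum_q\chi_qf_q$.

*Step (iii): A composition estimate in the TV case.*
For fixed $F\in C_c^{n+2}(\mathbb R^3)$, we claim that
$$\|F(u_1,u_2,u_3)\|_{(L)}\lesssim K^k,\qquad K=1+\sum_i\|u_i\|_{(L-1)} .\tag{18}$$
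Radon inversion in $\mathbb R^3$ gives $F(u)=\int_{\mathbb S^2}\psi_v(v^Tu)\,\mathrm dv$, where $\psi_v$ is a constant multiple of the second derivative of the Radon transform of $F$. These profiles have a common compact support and are bounded in $C^n$.

Now $v^Tu=Kg$ with $g\in\mathcal B_{L-1}$, and the activation $\psi_v(K\cdot)$ has norm $\lesssim K^{n-1}$. This proves (18).

*Step (iv): Modulated slabs in the TV case.*
Here $d\ge2$ and $L\ge2$. Let $\zeta$ be the $(n+4)$-fold convolution of $\mathrm e^t1_{[0,1]}(t)$, which is an exponential B-spline (Unser and Blu, 2005). It belongs to $C_c^{n+2}(\mathbb R)$. Its Fourier transform
$$\widehat\zeta(\xi)=\Big(\frac{\mathrm e^{1-\mathrm i\xi}-1}{1-\mathrm i\xi}\Big)^{n+4}$$
has a smooth reciprocal whose derivatives grow at most polynomially.

Divide frequency space into $d$ sectors according to the coordinate of largest modulus. By symmetry, it suffices to treat the contribution to each $\chi_qf_q$ of the sector
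$$\omega=\xi(-a,1),\qquad a\in[-1,1]^{d-1},\ \xi\in\mathbb R .$$
Write $y=(y',y_d)$. The part of $\phi$ in this sector is
$$\iint\vartheta_a(b)\,\zeta(y_d-a^Ty'-b)\,\mathrm db\,\mathrm da,\qquad \widehat\vartheta_a(\xi)=(2\pi)^{1-d}\,\frac{|\xi|^{d-1}\widehat\phi(-a\xi,\xi)}{\widehat\zeta(\xi)} .$$
Both $\widehat\vartheta_a$ and its second derivative are finite measures, uniformly in $a$. Hence $|\vartheta_a(b)|\lesssim(1+|b|)^{-2}$.

The contribution of the sector to $f$ is therefore $\iint f_{a,b}\,\mathrm db\,\mathrm da$, where
$$f_{a,b}=\zeta(y_d-a^Ty'-b)\sum_qc_q\chi_q(y),\qquad c_q=\sum_{j\in\text{tile }q}T_j\,\vartheta_a(b-j_d+a^Tj').$$
For fixed $(a,b)$, the $c_q$ are independent centered Gaussians of variance $\lesssim N^{d-1}$. The function $f_{a,b}$ vanishes on $\Omega$ unless $|b|\lesssim1/h$.

Fix a column $q'=(q_1,\dots,q_{d-1})$. Over that column, the support of the factor $\zeta$ confines $y_d$ to an interval of length at most $5dN$. By our choice of $P$, at most one $\chi_q$ of the column meets this slab. Let $G_{q'}$ be its coefficient $c_q$, or zero if there is none. Then
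$$f_{a,b}=\zeta(u_1)\,u_2\,G,$$
where
$$u_1=y_d-a^Ty'-b,\qquad u_2=\sum_{q_d}\chi_d(y_d/N-Pq_d),\qquad G=\sum_{q'}G_{q'}\prod_{i<d}\chi_i(y_i/N-Pq_i).$$

We have $\|u_1\|_{(L-1)}\lesssim1/h$. By (4) and (17), we also have $\|u_2\|_{(L-1)}\lesssim(Nh)^{-n}\lesssim1/h$. Up to a constant, $N^{-(d-1)/2}G$ is a Gaussian pattern of step $PNh$ in $d-1$ variables. The induction hypothesis, (17), and the comparison of Gaussian moments give
$$\mathbb E\big\|N^{-(d-1)/2}G\big\|_{(L-1)}^{2k}\lessapprox h^{-2k} .$$

Let $A=\max\{N^{(d-1)/2},\max_{q'}|G_{q'}|\}$, so that $\mathbb EA^2\lessapprox N^{d-1}$. Apply (18) with $u_3=G/A$ and a function $F$ that equals $\zeta(u_1)u_2u_3$ for $|u_2|,|u_3|\le1$. The Cauchy–Schwarz inequality gives
$$\mathbb E\|f_{a,b}\|_{(L)}\lessapprox N^{(d-1)/2}h^{-k}.$$
Integrating over $a$ and $b$, we conclude that
$$\mathbb E\|f\|_{(L)}\lessapprox N^{(d-1)/2}h^{-n}\asymp h^{-\left(2n-1+d-\beta_{L-1}(d-1)\right)/2}=h^{-d/\beta_L(d)} .$$

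*Step (v): Modulated plane waves in the Sobolev case.*
Here $\gamma_{L-1}(d)>1$. Fourier inversion on each tile gives
$$f=(2\pi)^{-d}\int\widehat\phi(\omega)\,G_\omega\,\mathrm e^{\mathrm i\omega^Ty}\,\mathrm d\omega,\qquad G_\omega=\sum_q\chi_q\sum_{j\in\text{tile }q}T_j\mathrm e^{-\mathrm i\omega^Tj}.$$
The real and imaginary parts of $N^{-d/2}G_\omega$ are Gaussian patterns of step $PNh$.

Choose $F\in C_c^\infty(\mathbb R)$ equal to the identity on $[-1,1]$. For a real function $u$ with $|u|\le1$,
$$u\,\mathrm e^{\mathrm i\omega^Ty}=\frac1{2\pi}\int\widehat F(\eta)\,\mathrm e^{\mathrm i(\eta u+\omega^Ty)}\,\mathrm d\eta .$$
For $K\ge1$, the activations $\cos(K\cdot)$ and $\sin(K\cdot)$ have norm $\lesssim K^n$. The real and imaginary parts of the left-hand side thus have $\|\cdot\|_{(L)}$-norm
$$\lesssim\big(1+|\omega|/h+\|u\|_{(L-1)}\big)^n .$$
We normalize the two parts of $G_\omega$ as in Step (iv), apply the induction hypothesis with (17), and integrate against the rapidly decreasing function $|\widehat\phi|$. The result is
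$$\mathbb E\|f\|_{(L)}\lessapprox N^{d/2}h^{-n}\asymp h^{-\left(2n+d-\gamma_{L-1}(d)\right)/2}=h^{-d/\gamma_L(d)} .\qquad∎$$
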